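# Self-healing Newton-Raphson consensus on switching digraphs, with a sharp rate–memory law for linear trackers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Newton-Raphson consensus minimizes a sum of private costs over a network, but it is exact only if its registers are correctly initialized and never disturbed. We give a variant that needs no initialization. The costs are $\mathcal C^2$, and their average has a positive definite Hessian and a minimizer. The weights are time-varying, column stochastic, and mix at a geometric rate $\lambda$. For any chosen $\sigma\in(\lambda,1)$ and a sufficiently small step parameter, the error $k$ rounds after an arbitrary corruption of all memories is at most $C\sigma^k$, with $C$ independent of the corruption. Small persistent errors of size $\delta$ in the real registers add $O(\delta\ln(1/\delta))$. Each agent runs staggered copies of the basic recursion. Their average number over the first $k$ clock values is eventually below $\kappa\ln k$, for any chosen $\kappa>1/((\gamma-1)\ln(1/\xi))$, where $\gamma=\ln\lambda/\ln\sigma$ and $\xi+\xi^\gamma=1$. Even for averaging, this threshold cannot be lowered by any scheme with linear updates and an arbitrary output map whose memory is independent of the network size and whose constant $C$ is polynomial in that size.**

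***Index Terms*— distributed optimization, Newton-Raphson methods, consensus algorithms, self-stabilization, time-varying networks, lower bounds**

## I. Introduction

Networks of sensors and controllers run for long periods without supervision. Links change, devices leave, and memories are occasionally overwritten. An optimization protocol for such a network should return to the right answer by itself, in a time that depends neither on the size of a fault nor on when it occurred.

We study this requirement for the minimization of a sum of costs, each known to one agent. We ask how fast the agents can recover, and how much memory that speed requires.

### A. Previous work

Zanella, Varagnolo, Cenedese, Pillonetto and Schenato introduced Newton-Raphson consensus (NRC) in [1]. Their main result, Proposition 2, gives convergence for scalar costs on a fixed undirected graph, with a small step and a prescribed initial state. Their Proposition 3 shows that nearby initial states lead to a nearby, generally different, limit. Multivariable costs and exponential convergence were treated in [2], and asynchronous lossy links in [3]. Liu et al. [4] obtain a local rate independent of the condition number by switching from damped to full Newton steps. Recent analyses of decentralized second-order methods [5]–[7] concern the speed of a fault-free run.

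Among first-order methods with exponential convergence, one family handles switching graphs but must be initialized on a subspace [8], [9]. Another tolerates incorrect initialization but relies on a fixed underlying graph. It includes robust consensus estimators [10], the Wang-Elia algorithm [11], ADMM-based tracking [12], and the self-healing methods of Donato Ridgley, Freeman and Lynch [13], [14]. The last are the closest to our aim. As [14, Remark 6] explains, the equilibria of known self-healing methods depend on the graph, so every switch starts a new transient.

In distributed computing, Di Luna and Viglietta [15] give exact self-stabilizing algorithms for undirected dynamic networks with inputs from a finite alphabet. Their agents exchange data structures whose size grows with the network.

### B. Contribution

We strengthen the conclusion of [1, Prop. 2] for a modified algorithm. Some modification is unavoidable, because NRC conserves any error in the sums of its registers.

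1. For $\mathcal C^2$ costs whose average has a positive definite Hessian and a minimizer, on geometrically mixing switching digraphs, we obtain exact convergence from every state. The bound is uniform in the state and holds at any chosen rate $\sigma>\lambda$ (Proposition 3). Small persistent errors do not accumulate (Proposition 4).
2. We determine, with its leading constant, the time-averaged number of copies of NRC that the construction needs (Proposition 5).
3. We prove a converse for schemes with linear updates and arbitrary output maps. On networks that are large relative to its memory, every such scheme that recovers uniformly contains a schedule of staggered restarts. The same constant is therefore optimal for this whole class (Proposition 6).

To our knowledge, neither this recovery guarantee nor the converse has appeared in the literature. As in [1], rounds are synchronous and the threshold on the step parameter is not explicit. The agents also need an upper bound on $\lambda$.

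Several ingredients are borrowed. The switch to full steps follows [4]. Continual recomputation is a classical route to self-stabilization [16], and the minimum rule for clocks is standard [17]. Logarithmic families of restarts occur in data streams and online learning [18], [19]. Our output rule is a clipped form of Lepski's method [20]. The equation for $\xi$ is Shannon's equation for symbols of unequal duration [21]. All proofs are in the Appendix.

## II. Problem formulation

Agent $i\in\{1,\dots,N\}$ knows a cost $f_i:\mathbb R^n\to\mathbb R$. The agents seek the minimizer $x^*$ of $\bar f:=\frac1N\sum_if_i$. As in [1], [2], set
$$g_i(x):=\nabla^2f_i(x)\,x-\nabla f_i(x),\qquad h_i(x):=\nabla^2f_i(x).$$
We write $|\cdot|$ for the Euclidean and spectral norms. For a family $\mathbf v=(v_1,\dots,v_N)$ we write $\|\mathbf v\|:=\max_i|v_i|$.

**Assumption 1.** Each $f_i$ is $\mathcal C^2$, $\nabla^2\bar f(x)$ is positive definite for all $x$, and $\bar f$ attains its minimum.

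Then $x^*$ is unique and the sublevel sets of $\bar f$ are compact. Individual costs may be nonconvex, and Hessians need not be bounded or Lipschitz.

In round $k$ the agents use a nonnegative column-stochastic matrix $P(k)$. Agent $i$ hears agent $j$ when $P_{ij}(k)>0$. Let $\Phi(k,t):=P(k-1)\cdots P(t)$ and $\Phi(t,t):=I$.

**Assumption 2.** There are $\Gamma\ge1$, $\lambda\in(0,1)$, $\underline\pi>0$ and probability vectors $\pi(k)$ with entries at least $\underline\pi$ such that
$$\sum_j|\Phi_{ij}(k,t)-\pi_i(k)|\le\Gamma\lambda^{k-t}\qquad\text{for all } i \text{ and all } k\ge t\ge0 .$$

This covers the consensus matrices of [1]. It also covers uniformly jointly strongly connected digraphs with self-loops and out-degree weights [22].

## III. Self-healing Newton-Raphson consensus

Consider first $f_i(x)=\frac12(x-u_i)^2$ with doubly stochastic weights. A consensus run started $a$ rounds ago from the data $u_i$ has error $O(\lambda^a)$, provided no fault has occurred since. Young runs are reliable but coarse, while old runs are precise unless corrupted. The time of the last fault is unknown, so we keep runs of many ages. Each may correct its younger neighbor only by an amount comparable to that neighbor's error bound.

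A *schedule* assigns a lifetime $\ell(s)\in\{1,2,\dots,\infty\}$ to each label $s=0,1,\dots$, with $\ell(0)=\infty$. At clock value $c$, label $s$ is *live* if $s\le c<s+\ell(s)$, and its *age* is $c-s$. Let $\mu(c)$ be the number of live labels. For $\gamma>1$ and $b\ge1$, the schedule is *$(\gamma,b)$-dense* if at every clock value any two consecutive live ages $a<a'$ satisfy
$$a'\le\gamma a+b. \tag{1}$$

Given $\varepsilon\in(0,1)$ and $\rho\in(\lambda,1)$, put $a_1:=\lceil\varepsilon^{-1}\rceil$ and $a_2:=\lceil\varepsilon^{-2}\rceil$. Define steps and radii by
$$\varepsilon_a:=\begin{cases}0,&a<a_1,\\ \varepsilon,&a_1\le a<a_2,\\ 1,&a\ge a_2,\end{cases}\qquad R(a):=\varepsilon^{-1}\rho^{\,a-a_2}.$$

Let an agent's live ages be $0=\alpha_1<\dots<\alpha_J$, and let $x_i^a$ be the estimate of its copy of age $a$. Its output is $\hat x_i:=v_J$, where
$$v_1:=0,\qquad v_{j+1}:=v_j+\operatorname{clip}_{R(\alpha_j)}\big(x_i^{\alpha_{j+1}}-v_j\big). \tag{2}$$
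Here $\operatorname{clip}_R$ is the projection onto the ball of radius $R$ about the origin.

---
**Algorithm 1** (agent $i$)

*(storage and parameters)*

1. A clock $c_i\in\{0,1,\dots\}$, and a triple $(x_i^a,y_i^a,z_i^a)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times n}$ for each age $a$ live at $c_i$.
2. A schedule, $\rho\in(\lambda,1)$ and $\varepsilon\in(0,1)$, common to all agents.

*(initialization)*

3. None.

*(round $k=0,1,\dots$)*

4. For each live $a$: $\tilde x_i^a=(1-\varepsilon_a)x_i^a+\varepsilon_a(z_i^a)^{-1}y_i^a$, or $\tilde x_i^a=x_i^a$ if $z_i^a$ is singular.
5. For each live $a$: $\tilde y_i^a=y_i^a+g_i(\tilde x_i^a)-g_i(x_i^a)$ and $\tilde z_i^a=z_i^a+h_i(\tilde x_i^a)-h_i(x_i^a)$.
6. Exchange messages once, and set $c_i\leftarrow1+\min\{c_j: j=i\text{ or }P_{ij}(k)>0\}$.
7. For each $a\ge1$ live at the new $c_i$, reading missing entries as zero:
$$x_i^a\leftarrow\tilde x_i^{a-1},\qquad y_i^a\leftarrow\sum_jP_{ij}(k)\tilde y_j^{a-1},\qquad z_i^a\leftarrow\sum_jP_{ij}(k)\tilde z_j^{a-1}.$$
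8. Start a copy: $x_i^0\leftarrow0$, $y_i^0\leftarrow g_i(x_i^0)$, $z_i^0\leftarrow h_i(x_i^0)$.
9. Output $\hat x_i$ according to (2).

---

Lines 4, 5 and 7 are the NRC recursion with one consensus step. The output is never fed back, so a corrupted copy cannot affect a later one.

**Proposition 3.** Let Assumptions 1 and 2 hold, let $\rho\in(\lambda,1)$, and let the schedule be $(\gamma,b)$-dense. There is $\bar\varepsilon>0$, depending only on the costs and on $\rho,\Gamma,\lambda,\underline\pi$, with the following property. For each $\varepsilon\le\bar\varepsilon$ there is $C$ such that
$$\max_i|\hat x_i(k)-x^*|\le C\rho^{k/\gamma}\qquad\text{for all }k\ge0 .$$
The same $C$ serves for all initial clocks and registers, and for all weight sequences satisfying Assumption 2 with the given constants.

Time zero may thus be taken to be the last fault, or the last change of costs or membership. No agent needs to detect that event.

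Suppose next that arbitrary errors of norm at most $\delta$ are added, in every round, to the results of lines 4 and 8 and to the two sums in line 7. The integer clocks are updated exactly.

**Proposition 4.** In the setting of Proposition 3 there are $\delta_0>0$ and $C'$, with the same uniformity, such that for $0<\delta\le\delta_0$,
$$\max_i|\hat x_i(k)-x^*|\le C'\big(\rho^{k/\gamma}+\delta\ln(1/\delta)\big)\qquad\text{for all }k\ge0 .$$

An agent's storage, message length and work are proportional to $\mu(c)$. For $\gamma>1$, let $\xi\in(\frac12,1)$ solve $\xi+\xi^\gamma=1$, and put
$$\kappa(\gamma):=\frac1{(\gamma-1)\ln(1/\xi)} .$$

**Proposition 5.** Let $\gamma>1$ and $k\ge16$. The implied constants below depend only on $\gamma$.

(i) There is an explicit $(\gamma,1)$-dense schedule, independent of $k$, with $\mu(k)=O(\ln k)$ and
$$\frac1k\sum_{c=1}^k\mu(c)\le\kappa(\gamma)\ln k+O(\sqrt{\ln k}).$$

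(ii) Every schedule that satisfies (1) at the clock values $1,\dots,k$ has
$$\frac1k\sum_{c=1}^k\mu(c)\ge\kappa(\gamma)\ln(k/b)-O(\ln\ln k).$$

To obtain a prescribed rate $\sigma=\lambda^{1/\gamma}$, use the schedule of (i) for some $\gamma'\in(1,\gamma)$ and take $\rho=\sigma^{\gamma'}>\lambda$. By continuity, $\kappa(\gamma')$ can be made as close to $\kappa(\gamma)$ as desired. The number of copies does not otherwise depend on $N$ or on the costs.

## IV. Examples

The examples in this section are analytical.

The experiments of [1] use the costs $c_ie^{a_ix}+d_ie^{-b_ix}$, with positive coefficients, on a ring with weights $\frac14,\frac12,\frac14$. These costs have unbounded second derivatives, so they fall outside the hypothesis of [1]. They satisfy Assumption 1, and the ring satisfies Assumption 2 with $\lambda=\cos^2(\pi/N)$ and $\Gamma=\sqrt N$.

On the same ring, take $f_i(x)=\frac12(x-u_i)^2$. In the original NRC, adding $\delta$ once to one $y_i$ shifts the limit permanently by $\delta/N$. Adding $\delta$ to every $y_i$ in every round makes the estimates diverge linearly. In Algorithm 1, the first disturbance is forgotten exponentially fast, and the second leaves an error $O(\delta\ln(1/\delta))$ for small $\delta$.

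Some values of the threshold are as follows.

| Recovery rate | $\gamma$ | $\xi$ | $\kappa(\gamma)$ |
|---|---|---|---|
| $\lambda^{1/3}$ | $3$ | $0.682$ | $1.31$ |
| $\lambda^{1/2}$ | $2$ | $0.618$ | $2.08$ |
| $\lambda^{2/3}$ | $3/2$ | $0.570$ | $3.56$ |

For $\gamma=2$, $\kappa(\gamma)\ln k$ is the logarithm of $k$ to the base $(1+\sqrt5)/2$. As $\gamma\downarrow1$, $\kappa(\gamma)\sim1/((\gamma-1)\ln2)$.

## V. Comparison with alternative distributed algorithms

We now ask whether another design could recover equally fast with less memory. Consider only the scalar costs $\frac12(x-u_i)^2$ with $|u_i|\le1$, whose common minimizer is the average $\bar u$.

Let $\mathcal P_\lambda$ be the set of doubly stochastic matrices $P$ with $\operatorname{osc}(Pv)\le\lambda\operatorname{osc}(v)$ for all $v$, where $\operatorname{osc}(v):=\max_iv_i-\min_iv_i$. Every sequence in $\mathcal P_\lambda$ satisfies Assumption 2 with $\Gamma=2$ and $\underline\pi=1/N$.

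A *linear tracker* gives agent $i$ a state $q_i(t)\in\mathbb R^{1+m_t}$, consisting of $u_i$ followed by $m_t$ registers. It evolves by
$$q_i(t+1)=A_tq_i(t)+B_t\sum_jP_{ij}(t)q_j(t),\qquad \hat x_i(t)=\Psi_t(q_i(t)). \tag{3}$$
The matrices $A_t,B_t$ leave the first coordinate unchanged and do not depend on the weights. The maps $\Psi_t$ are arbitrary, even discontinuous. All of them may depend on $N$, and the time $t$ is known and cannot be corrupted.

On these costs, the methods of [8], [9], [11], [13] have the form (3), as does NRC with $z_i\equiv1$. Schemes with nonlinear register updates or per-link registers, such as [12], [15], are outside the class.

A tracker *recovers with constants $(C,\gamma)$*, where $C\ge1$ and $\gamma>1$, if
$$\max_i|\hat x_i(k)-\bar u|\le C\lambda^{(k-t)/\gamma} \tag{4}$$
for all $k\ge t\ge0$, all states at time $t$ with $|u_i|\le1$, and all subsequent weights in $\mathcal P_\lambda$. Put $M:=\lceil\lambda/(1-\lambda)\rceil$.

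**Proposition 6.**

(i) Suppose a linear tracker recovers with constants $(C,\gamma)$, that $m_t\le m$ for $t\le k$, and that $N\ge2M(m+2)+2$. Let $b:=\gamma\big(1+\ln(2C)/\ln(1/\lambda)\big)$. Then some schedule satisfies both (1) and $\mu(t)\le m_t+2$ at every $t\le k$. Hence, for $k\ge16$,
$$\frac1k\sum_{t=1}^km_t\ge\kappa(\gamma)\ln(k/b)-O(\ln\ln k).$$

(ii) If trackers with the same register counts $m_t$ recover for every $N$, with fixed $\gamma$ and with $C$ bounded by a polynomial in $N$, then
$$\liminf_{k\to\infty}\frac1{k\ln k}\sum_{t=1}^km_t\ge\kappa(\gamma).$$

(iii) Equality in (ii) is attained, with $C=16/(\lambda(1-\lambda))$ for all $N$.

This result uses corrupted values of arbitrary size, as Proposition 3 allows. Logarithmic growth is also forced by much milder faults. Let $\mathcal R_t$ be the set of states that an agent can hold at time $t$ in a fault-free run, starting with zero registers and $|u_j|\le1$, under arbitrary row-stochastic weights. These weights may disconnect the network.

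**Proposition 7.** Let $m$, $k$ and $N$ be as in Proposition 6(i), but require (4) only when every $q_i(t)$ lies in $\mathcal R_t$. Then
$$k<(m+2)(b'+1)\gamma^{m+1},\qquad b':=\frac{\gamma\ln(8C(m+2))}{\ln(1/\lambda)} .$$

Thus no linear tracker with a fixed number of registers has even this weaker property on large networks.

## VI. Conclusions and future work

Under Assumptions 1 and 2, NRC can be made exact from every state, at any rate $\sigma\in(\lambda,1)$ and with a bound independent of that state. The price is a logarithmically growing number of copies. Among linear trackers for networks of arbitrary size, this price is necessary, and $\kappa(\gamma)$ is its exact time-averaged constant.

We have not determined the best constant for peak memory, or whether each copy needs its own Hessian register. Our constant $C$ contains the factor $\rho^{-a_2}$ and is conservative. Asynchronous operation also remains open.

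## Appendix

### A. A single copy

**Lemma 8.** There are $A\ge\max\{1,|x^*|\}$ and $\varepsilon_0>0$, depending only on the costs and on $\rho,\Gamma,\lambda,\underline\pi$, such that the following holds for $\varepsilon\le\varepsilon_0$. Suppose all agents start a copy together and update it together up to age $\tau$, with errors at most $\delta\ge0$, where $\delta(\tau+1)\le\varepsilon^2$. Then its estimates satisfy
$$e(a):=\max_i|x_i(a)-x^*|\le A\rho^{\max\{a-a_2,0\}}+A\delta(\tau+1),\qquad a\le\tau .$$

*Proof.* We index all quantities by age, and all ages are at most $\tau$. The symbol $o(1)$ denotes a quantity that vanishes as $\varepsilon\to0$, uniformly in the age, the weights and the errors.

*Step 1: tracking.* Suppose that
$$q_i(a+1)=\sum_jP_{ij}(a)\,[q_j(a)+u_j(a+1)-u_j(a)]$$
up to errors of norm at most $\delta'$, and that $|\sum_j(q_j(0)-u_j(0))|\le N\delta'$. Column stochasticity gives $|\sum_j(q_j(a_0)-u_j(a_0))|\le N\delta'(a_0+1)$ for each $a_0$.

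Unroll the recursion from $a_0$. Apply Assumption 2 to the initial term and the increments, and bound the error terms using the fact that the rows of $\Phi$ sum to at most $N$. This gives
$$\Big|q_i(a)-\pi_i(a)\sum_ju_j(a)\Big|\le\Gamma\lambda^{a-a_0}\|\mathbf q(a_0)\|+\Gamma\sum_{t=a_0}^{a-1}\lambda^{a-t}\|\mathbf u(t+1)-\mathbf u(t)\|+N\delta'(a+1). \tag{5}$$

*Step 2: ages up to $a_2$.* Let $\Omega:=\{\bar f\le\bar f(0)+1\}$, $G(\mathbf x):=\sum_jg_j(x_j)$ and $H(\mathbf x):=\sum_jh_j(x_j)$. Choose $d_0>0$ so that $H$ is positive definite on the compact set
$$X:=\{\mathbf x:\ x_1\in\Omega,\ |x_i-x_1|\le d_0\text{ for all }i\}.$$
On $X$ put $\psi:=H^{-1}G$, and let $V:=1+\max_{\mathbf x\in X,\,i}|\psi(\mathbf x)-x_i|$.

We prove by induction on $a\le a_2$ that, up to age $a$, the trajectory stays in $X$ and has increments at most $V\varepsilon$. For $a\le a_1$ this holds because the estimates move only through errors, whose total is at most $\varepsilon^2$.

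Assume it for some $a\ge a_1$. Apply (5) with $a_0=0$, using the uniform continuity of $g_j,h_j$ on compact sets. For $a_1\le t\le a$,
$$y_i(t)=\pi_i(t)G(\mathbf x(t))+o(1),\qquad z_i(t)=\pi_i(t)H(\mathbf x(t))+o(1). \tag{6}$$
These bounds use only the induction hypothesis and do not depend on $a$. Since $\pi_i\ge\underline\pi$, each $z_i(t)$ is invertible. If $a<a_2$, then for the same $t$,
$$x_i(t+1)=x_i(t)+\varepsilon\big(\psi(\mathbf x(t))-x_i(t)+o(1)\big). \tag{7}$$
So the next increment is at most $V\varepsilon$.

Subtracting (7) for agent 1 shows that $x_i-x_1$ contracts by the factor $1-\varepsilon$, up to $\varepsilon\,o(1)$. Hence $x_i-x_1=o(1)$ through age $a+1$, and
$$\psi(\mathbf x(t))-x_1(t)=-\nabla^2\bar f(x_1(t))^{-1}\nabla\bar f(x_1(t))+o(1).$$

On the compact convex set $\Omega$, the Hessian of $\bar f$ lies between positive multiples of $I$. So $\nabla\bar f^{T}(\nabla^2\bar f)^{-1}\nabla\bar f\ge\nu(\bar f-\bar f(x^*))$ there, for some $\nu>0$. With $\varphi(t):=\bar f(x_1(t))-\bar f(x^*)$, Taylor's formula gives $\varphi(t+1)\le(1-\nu\varepsilon)\varphi(t)+\varepsilon\,o(1)$. Therefore
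$$\varphi(a+1)\le(1-\nu\varepsilon)^{a+1-a_1}\big(\bar f(0)-\bar f(x^*)\big)+o(1).$$
Thus $\mathbf x(a+1)\in X$ for small $\varepsilon$, which closes the induction.

Compactness of $X$ now proves the lemma for $a\le a_2$. Suppose $\tau>a_2$. Since $\varepsilon(a_2-a_1)\to\infty$, the last display also gives $e(a_2)=o(1)$.

*Step 3: later ages.* Put $w_i:=y_i-z_ix^*$ and
$$u_j:=\nabla^2f_j(x_j)(x_j-x^*)-\nabla f_j(x_j)+\nabla f_j(x^*).$$
Because $\sum_j\nabla f_j(x^*)=0$, the pair $(\mathbf w,\mathbf u)$ satisfies the hypotheses of Step 1 with $\delta'=(1+|x^*|)\delta$. By (6) and $e(a_2)=o(1)$, we have $\|\mathbf w(a_2)\|=o(1)$.

Let $\omega(r):=\max_j\sup_{|x-x^*|\le r}|h_j(x)-h_j(x^*)|$. Suppose $e(t)\le r$ for $a_2\le t\le a$. Then $\|\mathbf u(t)\|\le2\omega(r)e(t)$ for these $t$. Also, (5) with $a_0=0$ gives
$$|z_i(a)-\pi_i(a)N\nabla^2\bar f(x^*)|\le\Big(N+\frac{2\Gamma}{1-\lambda}\Big)\omega(r)+o(1).$$
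For small $r$ and $\varepsilon$, the inverses $z_i(a)^{-1}$ are therefore bounded by a constant independent of both.

Up to an error $\delta$, we have $x_i(a+1)-x^*=z_i(a)^{-1}w_i(a)$. So (5) with $a_0=a_2$ yields
$$e(a+1)\le c_1\Big[\lambda^{a-a_2}\|\mathbf w(a_2)\|+\omega(r)\sum_{t=a_2}^a\lambda^{a-t}e(t)+\delta(\tau+1)\Big], \tag{8}$$
with $c_1$ independent of $r$ and $\varepsilon$.

Fix $r$ so small that $c_1\omega(r)\le(\rho-\lambda)/2$, and let $\beta:=\max\{e(a_2),\,2c_1\|\mathbf w(a_2)\|/\rho\}=o(1)$. We have
$$\sum_{t=a_2}^a\lambda^{a-t}\rho^{t-a_2}\le\frac{\rho^{a+1-a_2}}{\rho-\lambda},\qquad\sum_{t=a_2}^a\lambda^{a-t}\le\frac1{\rho-\lambda}.$$
Induction in (8) then gives
$$e(a)\le\beta\rho^{a-a_2}+2c_1\delta(\tau+1).$$
The right side is $o(1)$, so the condition $e(a)\le r$ persists for small $\varepsilon$. ∎

### B. Proof of Propositions 3 and 4

**Lemma 9.** In (2), let $R(a)$ be any positive multiple of $\rho^a$. Put $p_1:=0$ and $p_j:=x_i^{\alpha_j}$ for $j\ge2$. If $\Delta\ge0$ and $|p_j-x^*|\le R(\alpha_j)/4+\Delta$ for all $j\le j^*$, then, whatever the other $p_j$ are,
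$$|\hat x_i-x^*|\le\frac2{1-\rho}\max\{4\Delta,R(\alpha_{j^*})\}.$$

*Proof.* Let $j'$ be the first $j\le j^*$ with $R(\alpha_j)\le4\Delta$, or $j^*$ if there is none. For $j<j'$,
$$|p_{j+1}-p_j|\le R(\alpha_j)/2+2\Delta\le R(\alpha_j).$$
No clipping occurs at these steps, so $v_{j'}=p_{j'}$. The remaining steps have total length at most $R(\alpha_{j'})/(1-\rho)$. The error is thus at most $\Delta+(\frac14+\frac1{1-\rho})R(\alpha_{j'})$, which implies the claim. ∎

Let $\bar\varepsilon:=\min\{\varepsilon_0,1/(4A)\}$, and choose $D\ge1$ with $\Gamma\lambda^D<\underline\pi$. All entries of $\Phi(D,0)$ are positive, so the smallest initial clock reaches every agent within $D$ rounds. Hence $c_i(k)=k+\min_jc_j(0)$ for all $i$ and all $k\ge D$.

Let $0\le\tau\le k-D$ and $\delta(\tau+1)\le\varepsilon^2$. Every copy that is live at time $k$ with age at most $\tau$ was started and updated by all agents together. By Lemma 8, these copies satisfy the hypothesis of Lemma 9 with $\Delta=A\delta(\tau+1)$.

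Label $0$ has age at least $k>\tau$. By (1), the largest live age not exceeding $\tau$ is therefore at least $(\tau-b)/\gamma$. Hence
$$|\hat x_i(k)-x^*|\le\frac2{1-\rho}\max\Big\{4A\delta(\tau+1),\ \varepsilon^{-1}\rho^{(\tau-b)/\gamma-a_2}\Big\}.$$

For Proposition 3, take $\delta=0$ and $\tau=k-D$. For Proposition 4, take $\tau=\min\{k-D,\lceil\gamma\ln\delta/\ln\rho\rceil\}$, which is admissible for small $\delta$. For $k<D$, use $|\hat x_i|\le R(0)/(1-\rho)$, which holds in every state. ∎

### C. Proof of Proposition 5

Write $\kappa=\kappa(\gamma)$. Suppose a label divides an interval of labels of length $d$ into an older part of length $d_o$ and a younger part of length $d_y$. Set
$$\Lambda:=d_y+\frac d{\gamma-1},\qquad E:=d\ln d-d_o\ln d_o-d_y\ln d_y .$$
Since $1-\xi=\xi^\gamma$, the difference $\Lambda/\kappa-E$ equals $d$ times the relative entropy of $(d_o/d,d_y/d)$ with respect to $(\xi,1-\xi)$. Relative entropy is nonnegative and at most the $\chi^2$ divergence, so
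$$0\le\frac\Lambda\kappa-E\le\frac{(d_o-\xi d)^2}{d\,\xi(1-\xi)} . \tag{9}$$

**(i)** Give infinite lifetime to $0$ and to the labels $2^{j^2}$, $j\ge0$. Split the intervals between them recursively. An interval $[s_-,s_+]$ of length $d\ge2$ is split at $s=s_-+\lfloor\xi d\rfloor$, and we set $\ell(s):=\lceil\Lambda\rceil$. Then $s$ dies at time $s_++\lceil d/(\gamma-1)\rceil$, and its descendants die no later.

*Density.* Take consecutive live labels, of ages $a<a'$. If $a'=a+1$, then (1) holds with $b=1$. Otherwise choose a label $s$ of least depth strictly between them. All labels inside the interval of $s$ are dead. The endpoints of that interval are permanent labels or ancestors of $s$, so they are not strictly between the two live labels. They therefore coincide with those labels. Since $s$ is dead, $a\ge(a'-a)/(\gamma-1)$, which gives (1).

*Peak count.* A child interval is at most $\max\{\xi,\frac23\}$ times as long as its parent. So each point lies in $O(1)$ intervals with length in $[2^j,2^{j+1})$. If a splitting label is live at $k$, its interval has length $d\le2(k+1)$ and lies within $O(d)$ of $k$. There are thus $O(1)$ such labels for each of $O(\ln k)$ values of $j$. Only $O(\sqrt{\ln k})$ permanent labels have been born.

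*Average count.* The permanent labels contribute $O(k\sqrt{\ln k})$ to $\sum_{c\le k}\mu(c)$. The splitting labels with $s\le k<s_+$ have nested intervals of geometrically decreasing lengths, so they contribute $O(k)$. For those with $s_+\le k$, (9) gives $\ell(s)\le\kappa E+O(1)$. Over a complete subtree of length $d$, the terms $E$ telescope to $d\ln d$. These labels therefore contribute at most $\kappa k\ln k+O(k)$.

**(ii)** Let $\Sigma:=\sum_{c=1}^k\mu(c)$. We may assume $\Sigma\le\kappa k\ln k$. Put $\theta:=1/\ln k$ and $\phi(d):=\max\{0,d\ln(\theta d/b)\}$. This function is convex, and $\phi(1)=0$.

Start from the labels $0,\dots,k$. Remove those that die by time $k$ in order of death, breaking ties arbitrarily. Removing $s$ merges gaps of lengths $d_o$ and $d_y$ into a gap of length $d$.

At time $s+\ell(s)$, the live labels surrounding $s$ are at least $d$ apart, and the younger has age at most $\ell(s)-d_y$. By (1), $d\le(\gamma-1)(\ell(s)-d_y)+b$. If $d>b/\theta$, this and (9) give
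$$\ell(s)\ge(1-\theta)\Lambda\ge(1-\theta)\kappa E\ge(1-\theta)\kappa\,[\phi(d)-\phi(d_o)-\phi(d_y)].$$
If $d\le b/\theta$, the bracket is zero. Summing over all removals,
$$\Sigma\ge(1-\theta)\kappa\sum_{\text{gaps at time }k}\phi(d).$$

Each surviving label $s\le(1-\theta)k$ contributes at least $\theta k$ to $\Sigma$, so there are at most $\kappa\ln^2k$ of them. The gaps that start at these labels have total length at least $(1-\theta)k$. Jensen's inequality gives
$$\frac\Sigma k\ge(1-\theta)^2\kappa\,\max\Big\{0,\ \ln\frac{(1-\theta)k}{\kappa\,b\ln^3k}\Big\}\ge\kappa\ln(k/b)-O(\ln\ln k).\qquad∎$$

### D. Proof of Propositions 6 and 7

**Lemma 10.** Let $\zeta\in\mathbb R^J$ satisfy $\sum_l|\zeta_l|\le1$, and let $N\ge2MJ+2$. There are zero-sum vectors $\chi_1,\dots,\chi_J\in\mathbb R^N$, with $\chi_l(1)=\zeta_l$ and $\sum_l|\chi_l(i)|\le1$ for all $i$, that have the following property. For every $\eta\in\{\pm1\}^J$ there are a row-stochastic $\Pi$ and a $P\in\mathcal P_\lambda$ with
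$$\Pi\chi_l=\eta_l\chi_l,\qquad P\chi_l=\lambda\eta_l\chi_l\qquad\text{for all }l.$$

*Proof.* Regard $(\chi_l(i))_l$ as the position of agent $i$ in $\mathbb R^J$. Place agents 1 and 2 at $\zeta$ and $-\zeta$. Place $M$ agents at each signed unit vector $\pm\mathrm e_l$, and the rest at the origin.

Define $\Pi$ as follows. Agents at the origin keep their values. The groups at $\pm\mathrm e_l$ keep their values if $\eta_l=1$, and exchange them in pairs otherwise. For each $l$, row 1 spreads weight $|\zeta_l|$ evenly over the group at $\operatorname{sign}(\eta_l\zeta_l)\mathrm e_l$. It spreads its remaining weight evenly over all $2MJ$ group members. Row 2 is its mirror image.

Then $\Pi\chi_l=\eta_l\chi_l$, and every column sum of $\Pi$ is at most $1+1/M\le1/\lambda$. So $w:=(\mathbb 1-\lambda\Pi^T\mathbb 1)/N$ is nonnegative. It has sum $1-\lambda$ and is orthogonal to each $\chi_l$. The matrix $P:=\lambda\Pi+\mathbb 1w^T$ has all the required properties. ∎

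For $p=(p_t,\dots,p_{k-1})$, put
$$T_{k,t}(p):=(A_{k-1}+p_{k-1}B_{k-1})\cdots(A_t+p_tB_t).$$
This is affine in each coordinate of $p$. Take $J=m+2$, and suppose that $q_i(t)=\bar q+\sum_l\chi_l(i)q^{(l)}$. By Lemma 10, for any sequences $p^{(l)}\in\{\pm\lambda\}^{k-t}$ there are weights in $\mathcal P_\lambda$ for which
$$q_1(k)=T_{k,t}(\mathbb 1)\bar q+\sum_l\zeta_l\,T_{k,t}(p^{(l)})q^{(l)}. \tag{10}$$

*States compatible with average zero.* Let $F(p):=T_{k,0}(p)\mathrm e_1$, and let $\mathcal K$ be the convex hull of the vectors $\pm F(p)$ with $p\in\{\pm\lambda\}^k$. By Carathéodory's theorem, each $v\in\mathcal K$ equals $\sum_{l\le J}\zeta_lF(p^{(l)})$ with $\sum_l|\zeta_l|\le1$.

Use (10) with $t=0$, $\bar q=0$ and $q^{(l)}=\mathrm e_1$. This run has $|u_i|\le1$, $\bar u=0$ and $q_1(k)=v$. Hence
$$|\Psi_k(v)|\le C\lambda^{k/\gamma}\qquad\text{for all }v\in\mathcal K. \tag{11}$$

Let $F_a:=F(\lambda,\dots,\lambda,1,\dots,1)$, with $a$ final ones. Its first coordinate is $1$. Every affine map $L$ satisfies
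$$\lambda L(1)=\tfrac{1+\lambda}2L(\lambda)-\tfrac{1-\lambda}2L(-\lambda).$$
Applying this to each of the last $a$ coordinates gives
$$\lambda^aF_a\in\mathcal K. \tag{12}$$

**Proof of Proposition 6(i).** The argument applies at every time up to the given horizon, and we write $k$ for any such time.

Let $Z_t:=\{0\}\times\mathbb R^{m_t}$. Let $V_{t,k}$ be the span of the spaces $T_{k,t}(p)Z_t$ over $p\in\{\pm\lambda\}^{k-t}$. By affinity, $V_{t,k}$ also contains $T_{k,t}(\mathbb 1)Z_t$. The updates preserve the first coordinate, so
$$V_{0,k}\subseteq V_{1,k}\subseteq\dots\subseteq V_{k,k}=Z_k .$$
Define
$$S(k):=\{0,k\}\cup\{s\in\{1,\dots,k\}:V_{s-1,k}\ne V_{s,k}\}.$$
Counting dimensions gives $|S(k)|\le m_k+2$. If $V_{s-1,k}=V_{s,k}$, then $V_{s-1,k+1}=V_{s,k+1}$. Hence $S(k+1)\subseteq S(k)\cup\{k+1\}$, and the sets $S(k)$ are the live labels of a schedule.

It remains to check (1). Let $s'<s$ be consecutive in $S(k)$, with ages $a'=k-s'$ and $a=k-s$. Then $V_{s-1,k}=V_{s',k}$.

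Put $v:=\lambda^{a+1}F_{a+1}$ and $\bar q:=\lambda^{a+1}\mathrm e_1$. Both $v$ and $T_{k,s'}(\mathbb 1)\bar q$ are images under $T_{k,s-1}(\mathbb 1)$ of vectors with first coordinate $\lambda^{a+1}$. Their difference therefore lies in $V_{s-1,k}=V_{s',k}$. So it is a sum of at most $m$ vectors from the spaces $T_{k,s'}(p)Z_{s'}$.

Apply (10) with $t=s'$, $\zeta_l=1/J$ and suitable $q^{(l)}\in Z_{s'}$. Agent 1 then reaches $v$ from a configuration at time $s'$ in which all data equal $\lambda^{a+1}$. By (4),
$$|\Psi_k(v)-\lambda^{a+1}|\le C\lambda^{a'/\gamma}.$$
But (11) and (12) give $|\Psi_k(v)|\le C\lambda^{k/\gamma}\le C\lambda^{a'/\gamma}$. Hence $\lambda^{a+1}\le2C\lambda^{a'/\gamma}$, which is (1) with the stated $b$. Proposition 5(ii) gives the average bound.

**(ii)** Consider any large $k$ with $\sum_{t=1}^km_t\le\kappa(\gamma)k\ln k$. Part (i) applies with some $N=O(k\ln k)$, for which $b=O(\ln k)$. The average is then at least $\kappa(\gamma)\ln k-O(\ln\ln k)$. For the other $k$ there is nothing to prove.

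**(iii)** Use the schedule of Proposition 5(i), with the time as clock. Keep one register for each positive live age, updated by $y_i^{a+1}\leftarrow\sum_jP_{ij}y_j^a$, where $y_j^0=u_j$. Apply (2) to these registers with $R(a)=8\lambda^a$.

After a corruption at time $t$, each register of age $a\le k-t$ is within $2\lambda^a$ of $\bar u$. Lemma 9, with $\rho=\lambda$ and $\Delta=0$, bounds the error by $16\lambda^{(k-t-1)/\gamma}/(1-\lambda)$. Proposition 5(i) gives the register count. ∎

**Proof of Proposition 7.** Bound (11) remains valid, since it uses only fault-free runs. Let $\tau_0:=0$ and $\tau_l:=\lceil\gamma\tau_{l-1}+b'\rceil$. Then $\tau_J\le J(b'+1)\gamma^{J-1}$, so it suffices to rule out $\tau_J\le k$.

In that case, the $J$ vectors $F_{\tau_1},\dots,F_{\tau_J}$ lie in a space of dimension at most $m+1$. Choose a relation $\sum_j\beta_jF_{\tau_j}=0$ with $\sum_j|\beta_j|=1$, and put $W_l:=\sum_{j\ge l}\beta_j$. For each $l$, (12) gives
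$$v:=\lambda^{\tau_{l-1}}\sum_{j\ge l}\beta_jF_{\tau_j}=-\lambda^{\tau_{l-1}}\sum_{j<l}\beta_jF_{\tau_j}\in\mathcal K .$$

Let $t:=k-\tau_l$. The first expression shows that $v=T_{k,t}(\mathbb 1)q$, where $q$ has first coordinate $\lambda^{\tau_{l-1}}W_l$. By affinity, $q$ lies in the convex hull of the vectors $\pm T_{t,0}(p)\mathrm e_1$ with $p\in\{\pm1\}^t$. Carathéodory's theorem and Lemma 10, with $\Pi$ in place of $P$, show that $q\in\mathcal R_t$.

Give every agent the state $q$ at time $t$. All agents then hold $v$ at time $k$. Comparing (4) with (11) yields
$$|W_l|\le2C\lambda^{\tau_l/\gamma-\tau_{l-1}}\le2C\lambda^{b'/\gamma}=\frac1{4J}.$$
With $W_{J+1}=0$, we obtain $1=\sum_l|W_l-W_{l+1}|\le\frac12$, a contradiction. ∎
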